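# How Much Fake Data Can Timing Hide? The Exact Order for Irreducible Finite-State Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fake data that pass inspection piece by piece may still betray their source through a pattern. We ask how much of this evidence a sender can erase by choosing when to insert his fakes. Ordinary pieces are independent draws from a known, fully supported distribution on a finite feature set, and the receiver sees the features in order but not their arrival times. The sender watches the stream and operates an irreducible finite-state generator with a private random initial state. For every such generator, we determine up to constant factors how many fakes can be hidden among $T$ pieces. The answer is $T^{1-2^{-k}}$, where $k\in\{1,2,\dots,\infty\}$ is found by linear programming, and every value of $k$ occurs. With a binary detector and a single technology, $k$ is the first order at which the long-run cumulants of the number of flagged pieces differ between fake and ordinary data. One explicit test, which knows neither the generator nor the sender's strategy, enforces all the upper bounds. For finite $k$, a nondecreasing number $f(T)$ of fakes can be sustained forever without exposure if and only if $\sum_T (f(T)/T)^{2^k}<\infty$.

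**Keywords:** fake data, source detection, strategic timing, square-root law, hidden Markov model

## 1. Introduction

A decision maker who depends on a stream of reviews, reports or measurements must decide whether its source can be trusted. Inspecting single pieces does not settle the question, since detectors make mistakes and a sender can calibrate his fakes so that they are flagged exactly as often as ordinary data.

Li and Whinston (2020) propose judging the source by its history. In their game, a sender ("he") watches an ordinary stream and adjusts the intensity with which he adds fakes, while a receiver ("she") updates her belief that he exists. Their fakes are independent draws from a distribution different from the ordinary one, and in their binary example the belief tends to one in equilibrium. Counting flagged pieces already reveals such a sender. Their motivation is broader: a history can show a pattern that no single piece shows. They also leave open what more strategic timing and changing technologies can achieve.

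We study the question behind these remarks. If the fakes have a pattern and the sender times them as well as possible, how much protection does the history give? We keep two of their informational assumptions: the sender sees the past stream, and the receiver learns from content only. We give the sender an irreducible finite-state generator, started in a private random state, which may offer several technologies. Ordinary features remain independent, with a known distribution of full support on a finite set.

We show that the number of fakes he can hide among $T$ pieces always has one of the orders
$$T^{1/2},\quad T^{3/4},\quad T^{7/8},\quad T^{15/16},\quad\dots,\quad T,$$
and we identify which one. For a binary detector and one technology, the answer can be read from the number of flagged fakes. A wrong long-run mean gives $T^{1/2}$. A correct mean with a wrong variance gives $T^{3/4}$, and a first error in the third cumulant gives $T^{7/8}$. If all cumulants are correct, timing conceals every remaining pattern at a positive rate forever, even when some strings never occur among the fakes. We construct a single test and a family of sender strategies that attain these orders. We also characterize the growth rates that force the receiver's belief to one.

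The closest literature concerns the square-root law in steganography and covert communication (Ker (2007); Bash et al. (2013)). Wang et al. (2016) show that memoryless channels have a square-root regime and a linear regime, the latter when the innocent output can be imitated by a mixture. Our one-state case is the analogue of this dichotomy. Square-root laws also hold for Markov covers under independent embedding (Filler et al. (2009)) and for packet insertion (Soltani et al. (2019)). A recent preprint, arXiv:2612.48345, gives one for covert control of Markov decision processes and reports that it can fail under a constraint on detection error. Lentner and Kramer (2020) obtain intermediate exponents by letting the innocent input vary with the horizon. Our model is fixed, and to our knowledge its classification is new. Our long-run criterion replaces the exponent $2$ familiar from Kakutani (1948) by $2^k$.

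Several tools are borrowed. Acting so that the observer's forecast stays innocent is the idea of inconspicuous trading in Kyle (1985), to which the deception game of Anderson and Smith (2013) is related. Our summation by parts builds on the martingale method of Gordin (1969). The recursion defining $k$ resembles facial reduction, where repeated square roots appear in the error bounds of Sturm (2000).

## 2. Model Development

We first describe the sender's generator and then specify the players' information and payoffs.

### 2.1. Generators

The receiver's algorithm maps each piece to a feature in a finite set $\Omega$. Ordinary features have distribution $P_0$, with $p_{\min}=\min_xP_0(x)>0$.

A *generator* has a finite set $S$ of states and a finite set $E$ of moves. Move $e$ is available in state $o(e)$, and every state has a move. The move produces a piece with feature $x$ and leads to state $s'$ with probability $A_e(x,s')$. A nonempty set $G\subseteq E$ of moves is *harmful*. The pieces these moves produce are the fakes that we count.

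We assume that the generator is *irreducible*: every state can be reached from every other with positive probability. Its initial state has a distribution $\sigma_0$ of full support. Several moves in one state represent a choice of technologies. The sender of Li and Whinston (2020) has one state and one move.

### 2.2. Players' Information Structure

The receiver sees the features $Y_1,Y_2,\dots$ in order of arrival. Without a sender they are independent with distribution $P_0$. We denote this law by $P$.

If there is a sender, then before piece $t+1$ he knows the entire past, including his current state $s_t$. He makes an available move with probabilities of his choice, whose total is at most a capacity $\kappa\in(0,1)$. Otherwise the piece is a fresh draw from $P_0$ and his state does not change. He cannot see or remove an ordinary piece before it is published. In terms of the point-process intensities $\Lambda_0$ and $\Lambda_a$ of ordinary and inserted data, his probability of moving is $\Lambda_a/(\Lambda_0+\Lambda_a)$.

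Let $Q$ be the law induced by his strategy. A receiver who knows the strategy, and has initial belief $q_0\in(0,1)$ that he exists, updates by
$$\frac{q_t}{1-q_t}=\frac{q_0}{1-q_0}L_t,\qquad L_t=\frac{Q(Y_1,\dots,Y_t)}{P(Y_1,\dots,Y_t)}.\tag{1}$$
Since $1/L_t$ is a nonnegative $Q$-martingale, $L_t$ converges almost surely in $(0,\infty]$. The source is *exposed* if $q_t\to1$, that is, if $L_t\to\infty$.

Define $E\times S$ matrices
$$D(e,s')=\sum_yA_e(y,s')-1\{s'=o(e)\},\qquad B_x(e,s')=\frac{A_e(x,s')}{P_0(x)}-\sum_yA_e(y,s').\tag{2}$$
Then $D\mathbf 1=0$ and $\sum_xP_0(x)B_x=0$. Put $\phi_x(y)=1\{y=x\}/P_0(x)-1$. For $h\in\mathbb R^S$, given the past and a move $e$,
$$\mathbb E[h(s_{t+1})-h(s_t)]=(Dh)(e),\qquad \mathbb E[\phi_x(Y_{t+1})h(s_{t+1})]=(B_xh)(e).\tag{3}$$
Both expectations are zero for an ordinary piece.

For an observed history $y$ of length $t$, define row vectors
$$\sigma_t(s)=\frac{Q(y,\ s_t=s)}{P(y)},\qquad u_t(e)=\frac{Q(y,\ \text{move }e\text{ produces piece }t+1)}{P(y)}.$$
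The probability of $y$, followed by feature $x$ and state $s'$, is $P(y)$ times
$$\sum_eu_t(e)A_e(x,s')+P_0(x)\Big(\sigma_t(s')-\sum_{o(e)=s'}u_t(e)\Big).$$
Therefore
$$\sigma_{t+1}=\sigma_t+u_tD+u_tB_{Y_{t+1}},\qquad L_t=\sigma_t\mathbf 1.\tag{4}$$
Conversely, let $u_t\ge0$ be any function of the observed history with $\sum_{o(e)=s}u_t(e)\le\kappa\sigma_t(s)$. The sender implements it by choosing $e$ in state $s=o(e)$ with probability $u_t(e)/\sigma_t(s)$.

### 2.3. Players' Payoff Structure

The receiver depends on the source until she abandons it. Each harmful piece she uses gives the sender one unit. Let $N_T$ be the number of harmful pieces among the first $T$. She wants to limit this number while rarely abandoning an honest source.

We consider both a receiver who runs a test and one who applies a threshold to (1). We do not solve for a Markov perfect equilibrium. Our upper bounds cover every strategy of the sender, and our lower bounds describe strategies that he can commit to.

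## 3. Analysis of the Sender's Limits

By (4), the sender's activity $u$ gives the receiver's information about his state a drift $uD$ and a noise $uB_x$. The following recursion removes the activities whose noise he cannot offset by a drift.

**Definition 1** *Let $Z_{-1}=\mathbb R^S$. For $j\ge0$, define*
$$\begin{aligned}
F_j&=\{u\in\mathbb R^E: u\ge0,\ uD=0,\ uB_x\in Z_{j-1}\text{ for all }x\},\\
E_j&=\{e: u(e)>0\text{ for some }u\in F_j\},\\
U_j&=\{u\in\mathbb R^E: u=0\text{ off }E_j,\ uB_x\in Z_{j-1}\text{ for all }x\},\\
Z_j&=\{uD:u\in U_j\}.
\end{aligned}$$
*The **order** $k$ of the generator is the least $j$ with $E_j\cap G=\emptyset$, or $\infty$ if there is none.*

Choosing available moves uniformly gives an irreducible Markov chain. Its stationary move frequencies show that $E_0=E$. Its harmonic functions are constant, so $Z_0=\mathbf 1^\perp$. By induction, all four sequences are decreasing.

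Each round depends only on $Z_{j-1}$. Counting dimensions gives an $l$ with $1\le l\le|S|$ and $Z_l=Z_{l-1}$, and the sequences are constant from $l$ on. Thus $1\le k\le|S|$ or $k=\infty$. Each round requires only linear programming and linear algebra.

Write $|\cdot|$ for the Euclidean norm, and define the seminorms
$$\|u\|_j=\max_x\operatorname{dist}(uB_x,Z_{j-1}),$$
which increase with $j$. Positive constants $c,C$ may change from line to line and never depend on $T$ or on the strategy.

The bound of Hoffman (1952) says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Applied to $F_j$, it gives
$$u(E\setminus E_j)\le C(|uD|+\|u\|_j)\qquad\text{for }u\ge0.\tag{5}$$
For every $u\in\mathbb R^E$ and every unit vector $h\perp Z_j$, we also have
$$|uDh|\le C\Big(\sum_{e\notin E_j}|u(e)|+\|u\|_j\Big).\tag{6}$$
Indeed, the right side is a seminorm with kernel $U_j$, and the left side vanishes on $U_j$.

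**Theorem 2** *In the model of Section 2, let $0<\varepsilon<1/2$.*

*i) For each $T$ there is a test of $Y_1,\dots,Y_T$, depending only on $P_0,T,\varepsilon$, whose false alarm probability is at most $\varepsilon$ and which has the following property. For every generator of finite order $k$ there is a $C$ such that, for all $T$ and all strategies,*
$$Q\big(\text{no alarm and }N_T>CT^{1-2^{-k}}\big)\le\varepsilon.$$

*ii) If $k<\infty$, there is a $c>0$ such that, for each large $T$, some strategy keeps $|L_t-1|\le\varepsilon$ after every history and satisfies*
$$Q\big(N_T\ge cT^{1-2^{-k}}\big)\ge1-\varepsilon.$$

*iii) If $k=\infty$, some strategy keeps $|L_t-1|\le\varepsilon$ after every history and satisfies*
$$Q\big(\liminf_T N_T/T\ge c\big)\ge1-\varepsilon,$$
*where $c>0$ does not depend on $\varepsilon$.*

Against the strategies in ii) and iii), every test has detection probability at most $1+\varepsilon$ times its false alarm probability.

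The intuition is that a random walk with steps of size $\delta$ needs a restoring drift of size $\delta^2$ to remain bounded. Inserting fakes at rate $\delta$ makes one component of $\sigma_t$ such a walk. The correction of size $\delta^2$ adds noise to a second component, which needs a correction of size $\delta^4$, and so on. Only the last noise, of size $\delta^{2^{k-1}}$, reaches the likelihood ratio.

**Proof of i)** Put $\gamma_j=T^{-2^{-j}}$, so that $\gamma_0=1/T$ and $\gamma_{j+1}^2=\gamma_j$. For each level $j\ge0$ and each word $w$ over $\Omega$, the receiver keeps a register $R^{j,w}_t\in[-1,1]$. The register of the empty word always equals $1$. The other registers start at $0$, and for a letter $x$ and a word $v$ they follow
$$R^{j,xv}_{t+1}=\operatorname{clip}_{[-1,1]}\big(R^{j,xv}_t+\gamma_{j+1}\phi_x(Y_{t+1})R_t^{j+1,v}\big).$$
Let $O^{j,w}$ be the total absolute amount removed by clipping up to time $T$. Fix positive numbers $M_{j,w}$, independent of $T$, with $\sum 1/M_{j,w}\le2\varepsilon p_{\min}^2$. The test raises an alarm if $O^{j,w}>M_{j,w}\gamma_jT$ for some $(j,w)$. Since $O^{j,w}\le T/p_{\min}$ and $\gamma_jT\ge1$, only finitely many registers can trigger it.

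*False alarms.* Clipping an amount $a$ reduces the square of a register by at least $2a$. Under $P$, the step before clipping increases the expected square by at most $\gamma_j/p_{\min}^2$. Hence $\mathbb E_PO^{j,w}\le\gamma_jT/(2p_{\min}^2)$. Markov's inequality and a union bound give false alarm probability at most $\varepsilon$.

*Detection.* Fix a strategy. Let $a_t\in\mathbb R^E$ be the indicator vector of the move producing piece $t+1$, with $a_t=0$ for an ordinary piece. Put
$$\nu^{j,w}=\sum_{t<T}R^{j,w}_ta_t,\qquad \nu=\sum_{t<T}a_t.$$
With probability at least $1-\varepsilon$,
$$\begin{aligned}
\sum_{t<T}R_t^{j,w}\big(h(s_{t+1})-h(s_t)\big)&=\nu^{j,w}Dh+O(\sqrt T),\\
\sum_{t<T}R_t^{j,w}\phi_x(Y_{t+1})h(s_{t+1})&=\nu^{j,w}B_xh+O(\sqrt T)
\end{aligned}\tag{7}$$
for all $j+|w|\le k$, all $x$ and all unit vectors $h$. This holds because, by (3), the errors are martingales with bounded increments. We apply Chebyshev's inequality to the finitely many errors in which $h$ is a basis vector, and then use linearity.

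Suppose that (7) holds and that there is no alarm. The empty word gives $|\nu D|=O(\sqrt T)$. For $j+1+|v|\le k$, telescoping $R_t^{j,xv}h(s_t)$ gives
$$\Big|\sum_{t<T}R^{j,xv}_t\big(h(s_{t+1})-h(s_t)\big)+\gamma_{j+1}\sum_{t<T}R^{j+1,v}_t\phi_x(Y_{t+1})h(s_{t+1})\Big|\le1+O^{j,xv}\le C\gamma_jT.\tag{8}$$

We show by induction on $j=1,\dots,k$ that
$$\|\nu^{j,w}\|_j\le C\gamma_jT\qquad\text{whenever }j+|w|\le k.\tag{9}$$
For the first step, take $j=0$ and a constant $h$ in (8). The first sum is exactly zero, so (7) gives $|\nu^{1,v}B_x\mathbf 1|\le C\sqrt T$. Since $Z_0=\mathbf 1^\perp$, this is (9) for $j=1$.

Assume (9) at level $j$. Using the empty word, (5) and $\sqrt T\le\gamma_jT$, we obtain
$$\nu(E\setminus E_j)\le C\gamma_jT.\tag{10}$$
Since $|\nu^{j,w}(e)|\le\nu(e)$, inequality (6) gives $|\nu^{j,w}Dh|\le C\gamma_jT$ for every unit $h\perp Z_j$. If $j<k$, then (7) and (8) imply
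$$|\nu^{j+1,v}B_xh|\le C\gamma_jT/\gamma_{j+1}+C\sqrt T\le C\gamma_{j+1}T.$$
This is (9) at level $j+1$.

Finally, $G\subseteq E\setminus E_k$, so (10) at level $k$ gives $N_T\le C\gamma_kT$. ∎

The sender's strategies all come from one construction. Fix $m\ge1$ with $E_{m-1}\cap G\ne\emptyset$. Decompose $\mathbb R^S$ orthogonally into
$$X_j=Z_{j-1}\cap Z_j^\perp\quad(0\le j<m),\qquad X_m=Z_{m-1}.$$
A *$(K,\eta)$-schedule* consists of deterministic numbers $0\le\delta_1(t)\le\dots\le\delta_m(t)\le1/K$ such that
$$\sum_{t\ge0}\delta_1(t)^2\le\eta^2,\qquad \delta_j(t)\ge K\delta_{j+1}(t)^2\ \text{ whenever }1\le j<m\text{ and }X_j\ne\{0\}.\tag{11}$$
An even $T$ is *regular* if every $\delta_j$ is constant and positive on $[T/2,T)$ and satisfies $\sum_{t<T}\delta_j(t)\le4T\delta_j(T/2)$.

**Lemma 3** *There are $K\ge1$ and $c_0>0$, depending only on the model and $m$, with the following property. For each $\varepsilon\in(0,1/2)$ there is an $\eta\in(0,1]$ such that every $(K,\eta)$-schedule admits a strategy and an event $\mathcal A$ for which $|L_t-1|\le\varepsilon$ after every history, $Q(\mathcal A)\ge1-\varepsilon/2$, and*
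$$Q\big(\mathcal A\text{ and }N_T<c_0T\delta_m(T/2)\big)\le\frac{C}{T\delta_1(T/2)}\qquad\text{for every regular }T.$$

**Proof** See the Appendix.

**Proof of Theorem 2 ii) and iii)** For ii), we may assume that $T$ is even. Take $m=k$ and $\alpha=(\eta^2/T)^{2^{-k}}$. Set $\delta_j(t)=\alpha^{2^{k-j}}/K$ for $t<T$, and zero afterwards. Then (11) holds, $T$ is regular and $T\delta_1=\eta\sqrt T/K\to\infty$. Lemma 3 gives ii).

For iii), take $m=l+1$, where $Z_l=Z_{l-1}$. Then $X_l=\{0\}$, so (11) does not link $\delta_l$ to $\delta_m$. Set $\delta_m=1/K$ at all times. For $j\le l$, set
$$\delta_j(t)=K^{-1}\big(2^{-3n/2}\big)^{2^{-j}}\qquad\text{for }2^n\le t<2^{n+1},\ n\ge n_0,$$
and zero before $2^{n_0}$. Condition (11) holds for large $n_0$.

On each dyadic block, every $\delta_j$ is at least $2^{-3/4}$ times its value on the preceding block. Since $\sum_{i\ge0}2^{-i/4}<8$, every $T=2^{n+1}$ with $n\ge n_0$ is regular. The error bounds in Lemma 3 are $O(2^{-n/4})$. By the Borel–Cantelli lemma, almost surely on $\mathcal A$ we have $N_{2^n}\ge c_02^n/K$ for all large $n$. Thus $\liminf N_T/T\ge c_0/(2K)$ there. ∎

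## 4. An Illustrative Example

Let $\Omega=\{0,1\}$, where $1$ means that the detector flags the piece, and put $p_0=P_0(1)$. Suppose that each state has one move and that all moves are harmful. Timing is then the sender's only decision.

Let $W_n$ count the flagged pieces among the generator's first $n$ outputs. Define
$$\psi_a(\theta)=\lim_n\frac1n\log\mathbb Ee^{\theta W_n},\qquad\psi_0(\theta)=\log(1-p_0+p_0e^\theta).$$
Their derivatives at zero are the long-run cumulants of the flagged count for fake and ordinary data.

**Theorem 4** *With binary features and one harmful move as the only move in each state, the order is the least $j\ge1$ with $\psi_a^{(j)}(0)\ne\psi_0^{(j)}(0)$. It is infinite if there is no such $j$.*

**Proof** See the Appendix.

Four generators show that every order occurs.

*Independent fakes.* If fakes are flagged independently with probability $p_a\ne p_0$, then $k=1$. This is the example of Li and Whinston (2020).

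*Repetitive fakes.* Suppose each fake repeats the previous fake's label with probability $b\in(0,1)$ and otherwise has a fresh label from $P_0$. The mean is correct, but the long-run variance is multiplied by $(1+b)/(1-b)$. Hence $k=2$, and the sender can hide order $T^{3/4}$ fakes.

*Parity blocks.* Let $p_0=1/2$. Suppose the generator emits independent blocks of length $k\ge2$, each uniform among the strings with an even number of ones. Its state is the position in the block and the parity so far. Here
$$\psi_a(\theta)-\psi_0(\theta)=k^{-1}\log\big(1+(-\tanh(\theta/2))^k\big),$$
so the order is $k$.

*Sorted pairs.* Suppose the generator repeatedly draws two independent labels from $P_0$ and emits the smaller one first. Sorting preserves counts, so $k=\infty$. The string $10010$ never occurs in its output, because one of its two descents would fall inside a pair. Nevertheless, timing hides these fakes at a positive rate forever.

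## 5. Long-Run Analysis

We now ask when the receiver's belief must converge to the truth.

**Theorem 5** *Let the generator have finite order $k$, and let $f\ge0$ be nondecreasing.*

*i) If $\sum_T(f(T)/T)^{2^k}=\infty$, then under every strategy the source is exposed almost surely on the event that $N_T\ge f(T)$ for all large $T$.*

*ii) If the sum is finite, then for each $\varepsilon\in(0,1/2)$ some strategy keeps $|L_t-1|\le\varepsilon$ after every history and, with probability at least $1-\varepsilon$, has $N_T\ge f(T)$ for all large $T$.*

**Proof** See the Appendix.

For example, the growth $T^{1-2^{-k}}/(\log T)^\beta$ can be sustained exactly when $\beta>2^{-k}$. Together with Theorem 2 iii), the result shows that a positive long-run share of fakes forces exposure if and only if the order is finite.

The order also determines the value of the generator to a patient sender.

**Theorem 6** *Suppose the sender commits to a strategy, and the receiver, who knows it, abandons the source once $q_t$ exceeds a fixed $\bar q\in(q_0,1)$. If he discounts piece $t$ by $e^{-rt}$, his optimal expected payoff is $\Theta\big(r^{-(1-2^{-k})}\big)$ as $r\to0$, where $2^{-\infty}=0$.*

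**Proof** See the Appendix.

## 6. A Naive Sender

Call the sender *naive* if the positions of his insertions are independent of the ordinary data, his initial state and his generator's outputs. He may still randomize the positions and vary his intensity.

**Theorem 7** *Consider parity blocks of length $k\ge2$. For each $\varepsilon>0$ there is a $C$ such that, for every $T$, some test with false alarm probability at most $\varepsilon$ satisfies*
$$Q\big(\text{no alarm and }N_T>CT^{k/(k+1)}\big)\le\varepsilon$$
*against every naive sender.*

**Proof** See the Appendix.

With a small share $a$ of fakes, a naive sender is therefore caught within order $a^{-(k+1)}$ pieces. By Theorem 2, a sender who watches the stream lasts for order $a^{-2^k}$ pieces with the same generator. Evaluating a detector on randomly placed fakes can thus greatly overstate its protection.

## 7. Conclusions and Future Directions

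For irreducible finite-state generators and independent ordinary data, we have determined the order of the protection that a source's history provides against strategic timing. In the binary single-technology case, this order depends only on the first incorrect cumulant. Each further cumulant that the sender matches squares the order of his survival time. The receiver can attain the best order without knowing his technology.

Several questions remain. First, our results are asymptotic for a fixed generator, and orders above one require exact calibration. We have not described the transition between exponents under approximate calibration, nor found the sharp constants. Second, ordinary data may themselves have memory. Third, the sender may see ordinary pieces in advance, or may observe the features of past pieces only imperfectly.

## Appendix

### Proof of Lemma 3

Until $K$ is fixed in Step 3, constants do not depend on $K$ or $\varepsilon$. Put $\delta_0=0$ and $\delta_{m+1}=\delta_m$. Then $\delta_j\ge K\delta_{j+1}^2$ also holds for $j=m$. We omit time indices, and $\Delta$ denotes a one-step increment.

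**Step 1: The strategy.** Let $\sigma_*=\min_s\sigma_0(s)$ and $\omega=\sigma_*/(2m+2)$. Write $\sigma_t-\sigma_0=\sum_{j=0}^mz_j$ with $z_j\in X_j$, and define
$$d_0=1-\frac{|z_0|^2}{\varepsilon^2\omega^2},\qquad d_j=1-\frac{|z_j|^2}{\omega^2}\ \ (j\ge1),\qquad\rho=\min_{0\le j\le m}d_j.$$
While $\rho>0$, we have $\sigma_*/2\le\sigma_t(s)\le2$. We also have
$$|L_t-1|=|z_0\mathbf 1|\le\sqrt{|S|}\,\varepsilon\omega\le\varepsilon.$$

For $1\le j\le m$, the space $X_j$ lies in $Z_{j-1}=U_{j-1}D$. So there is a linear map $J_j:X_j\to U_{j-1}$ with $(J_jz)D=-z$. Choose $\mu_j\in F_{j-1}$ with support $E_{j-1}$. Scale it so that $\mu_j(e)\ge2|(J_jz)(e)|$ for all $e$ and all $z\in X_j$ with $|z|\le\omega$. The sender uses
$$u=\rho\sum_{j=1}^m\delta_j(\mu_j+J_jz_j).\tag{12}$$

Put $\bar u=\sum_j\delta_j\mu_j$. In state $o(e)$, the probability of move $e$ satisfies
$$\frac{\rho\,\bar u(e)}4\le\frac{u(e)}{\sigma_t(o(e))}\le\frac{3\rho\,\bar u(e)}{\sigma_*}.\tag{13}$$
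Since $|\bar u|\le C/K$, the capacity constraint holds for large $K$.

**Step 2: The strategy is always feasible.** The $i$th term of (12) has drift $-\rho\delta_iz_i$. Its noise lies in $Z_{i-2}=X_{i-1}\oplus\dots\oplus X_m$, so only terms with $i\le j+1$ add noise to $z_j$. By (4),
$$\Delta z_j=\rho(-\delta_jz_j+\xi_j),\qquad|\xi_j|\le C\delta_{j+1},\tag{14}$$
where $\xi_j$ has conditional mean zero under $P$.

For $j\ge1$, it follows that $|\Delta d_j|\le C\rho\delta_{j+1}\le C\delta_{j+1}d_j$. This is at most $d_j/2$ for large $K$. Similarly, $|\Delta d_0|\le C(\eta/\varepsilon+\eta^2/\varepsilon^2)d_0\le d_0/2$ for small $\eta$. By induction, $\rho>0$ after every history.

Thus the strategy is well defined and $|L_t-1|\le\varepsilon$ always. In particular, $Q\le2P$ on events determined by the observed stream.

**Step 3: The sender does not slow down too much.** Under $P$, the process $z_0$ is a martingale with second moment at most $C\eta^2$. Let $\mathcal A$ be the event that $|z_0|\le\varepsilon\omega/2$ at all times. For small $\eta$, Doob's inequality gives $P(\mathcal A^c)\le\varepsilon/4$, and so $Q(\mathcal A^c)\le\varepsilon/2$.

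Put $g_j=\rho(1-d_j)/d_j\ge0$, which is zero if $X_j=\{0\}$. Fix $j\ge1$ with $X_j\neq\{0\}$, and let $V_j=-\log d_j$. We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Applying this with $x=\Delta d_j/d_j$, and using (14) and (11), gives
$$\mathbb E_P[\Delta V_j\mid Y_1,\dots,Y_t]\le-2\delta_jg_j+C\delta_{j+1}^2\le-2\delta_jg_j+C\delta_j/K,$$
and also $(\Delta V_j)^2\le C\delta_j/K$.

Let $T$ be regular and put $\Sigma_j=\sum_{t<T}\delta_j(t)$. From now on, $\delta_j$ without an argument denotes its value on $[T/2,T)$. The martingale part of $V_j$ at time $T$ has variance at most $C\Sigma_j/K$. It therefore exceeds $\Sigma_j/K$ with probability at most $CK/(\delta_1T)$.

Outside this event, since $V_j\ge0$ starts at zero,
$$2\sum_{t<T}\delta_j(t)g_j(t)\le C\Sigma_j/K.$$
Regularity then gives $\sum_{T/2\le t<T}g_j(t)\le CT/K$.

If the minimum defining $\rho$ is attained at some $j\ge1$, then $1-\rho=g_j$. If it is attained at $j=0$, then $1-\rho\le1/4$ on $\mathcal A$. Hence
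$$\sum_{T/2\le t<T}(1-\rho_t)\le T/8+CmT/K.$$
Fix $K$ large enough for the preceding steps and for the right side to be at most $T/4$. On $\mathcal A$, except with $Q$-probability $C/(\delta_1T)$,
$$\sum_{T/2\le t<T}\rho_t\ge T/4.\tag{15}$$

**Step 4: Every state is visited often.** We now work under $Q$. Put $\Gamma(s)=\sum_{T/2\le t<T}\rho_t1\{s_t=s\}$. For a nonempty proper subset $I\subset S$, the identity $\bar uD=0$ says that
$$\Phi:=\sum_{o(e)\in I}\bar u(e)A_e(\Omega\times I^c)=\sum_{o(e)\notin I}\bar u(e)A_e(\Omega\times I).$$
Since $\mu_1$ has full support and the generator is irreducible, $\Phi\ge c\delta_1$.

By (13), the conditional probabilities of leaving $I$ sum over the window to at least $\frac14\Phi\min_I\Gamma$. Those of entering $I$ sum to at most $3\Phi\max_{I^c}\Gamma/\sigma_*$. The actual numbers of exits and entries differ by at most one. Each differs from its sum of conditional probabilities by a martingale of variance at most $C\Phi T$.

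For a fixed $\theta>0$, Chebyshev's inequality therefore gives
$$\min_I\Gamma\le C_1\big(\max_{I^c}\Gamma+\theta T\big)\quad\text{for all such }I,\tag{16}$$
except with probability $C_\theta/(\delta_1T)$, where $C_1$ does not depend on $\theta$. Here we may assume $\theta\Phi T\ge1$, since otherwise the probability bound is trivial for large $C_\theta$.

Order the states by decreasing $\Gamma$. By (15), the first value is at least $T/(4|S|)$. By (16), each later value is at least its predecessor divided by $C_1$, minus $\theta T$. For a small fixed $\theta$, we obtain $\Gamma(s)\ge cT$ for every $s$.

**Step 5: Counting harmful pieces.** Choose $e\in E_{m-1}\cap G$, so that $\bar u(e)\ge c\delta_m$. By (13) and Step 4, the conditional probabilities of playing $e$ sum over the window to at least $2c_0\delta_mT$, for some $c_0>0$ independent of $\varepsilon$. The corresponding martingale has variance at most $C\delta_mT$. So $N_T\ge c_0\delta_mT$, except with additional probability $C/(\delta_mT)\le C/(\delta_1T)$. ∎

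### Proof of Theorem 4

Identify $E$ with $S$. Let $A^x$ be the matrix of probabilities of emitting $x$ and moving from one state to another. Put $A=A^0+A^1$ and $B=A^1-p_0A$. Then $D=A-I$, $B_1=B/p_0$ and $B_0=-B/(1-p_0)$. Let $\mu$ be the stationary distribution of $A$. Each $F_j$ is either the ray through $\mu$ or $\{0\}$.

Set $h_0=\mathbf 1$. As long as $\mu Bh_{j-1}=0$, we can choose $h_j$ with $(I-A)h_j=Bh_{j-1}$. Suppose inductively that $Z_{j-1}^\perp=\operatorname{span}(h_0,\dots,h_{j-1})$. Then $F_j\ne\{0\}$ exactly when $\mu Bh_{j-1}=0$. In that case $E_j=S$, and
$$Z_j^\perp=\{h:Dh\in\operatorname{span}(Bh_0,\dots,Bh_{j-1})\}=\operatorname{span}(h_0,\dots,h_j).$$
Thus $k$ is the least $j$ with $\mu Bh_{j-1}\ne0$.

For small real $z$, the matrix $A+zB$ is nonnegative and irreducible. Let $\lambda(z)$ be its Perron root and $\mu(z)$ its normalized left Perron vector. Both are analytic near zero. For finite $j\le k$, put $h(z)=\sum_{i<j}z^ih_i$. Then
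$$(A+zB)h(z)=h(z)+z^jBh_{j-1}.$$
Multiplying by $\mu(z)$ gives $\lambda(z)-1=z^j(\mu Bh_{j-1}+O(z))$. Hence $\lambda-1$ vanishes at zero to order exactly $k$.

Finally, let $z=(e^\theta-1)/(1-p_0+p_0e^\theta)$. Then $A+zB=e^{-\psi_0(\theta)}(A^0+e^\theta A^1)$. Since $\mathbb Ee^{\theta W_n}=\sigma_0(A^0+e^\theta A^1)^n\mathbf 1$, we obtain $\psi_a(\theta)-\psi_0(\theta)=\log\lambda(z)$. The result follows because $z=\theta+O(\theta^2)$. ∎

### Proof of Theorem 5

**Part i).** Fix a strategy and $H\ge1$. Let $\tau$ be the first time that $L_t>H$. Put $\pi_t=\sigma_t/L_t$ and $\hat u_t=u_t/L_t$. Given the observed history, the next feature is $x$ with probability $P_0(x)\ell_t(x)$, where $\ell_t(x)=1+\hat u_tB_x\mathbf 1\le1/p_{\min}$. Write
$$\langle X_t\rangle=\frac1T\,\mathbb E_Q\sum_{t<T\wedge\tau}X_t,\qquad b_j(T)=\langle\|\hat u_t\|_j\rangle+\frac1T.$$
The $b_j$ are bounded and increase with $j$.

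The chain rule for relative entropy and Pinsker's inequality give
$$c\,\mathbb E_Q\sum_{t<T\wedge\tau}\|\hat u_t\|_1^2\le\mathbb E_Q\log L_{T\wedge\tau}\le\log(H/p_{\min}).$$
So the sequence $\mathbb E_Q[1\{t<\tau\}\|\hat u_t\|_1]$ is square summable. Hardy's inequality states that the running averages of a square-summable sequence are square summable. Together with the Cauchy–Schwarz inequality, it yields
$$\sum_Tb_1(T)^2<\infty,\qquad b_1(T)^2\le C/T.\tag{17}$$

By (3), $\langle\hat u_t\rangle D=(\mathbb E_Q\pi_{T\wedge\tau}-\pi_0)/T$. Applying (5) to $\langle\hat u_t\rangle$, and then (6) to each $\hat u_t$, we obtain
$$\langle\hat u_t(E\setminus E_j)\rangle\le Cb_j,\qquad\langle|\hat u_tDh|\rangle\le Cb_j\tag{18}$$
for every unit $h\perp Z_j$.

For such an $h$, the process $\hat h_t=\pi_th$ lies in $[-1,1]$ and has conditional drift $\hat u_tDh$. Telescoping $\hat h_t^2$ gives
$$\langle(\Delta\hat h_t)^2\rangle\le1/T+2\langle|\hat u_tDh|\rangle\le Cb_j.$$
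Let $\Delta\hat h_t(x)$ be the increment when the next feature is $x$. By (4),
$$\ell_t(x)\Delta\hat h_t(x)=\hat u_tDh+\hat u_tB_xh-\hat h_t\,\hat u_tB_x\mathbf 1.$$
The left side has absolute value at most $\mathbb E_Q[|\Delta\hat h_t|\mid Y_1,\dots,Y_t]/p_{\min}$. Hence
$$\langle|\hat u_tB_xh|\rangle\le C\sqrt{b_j}+Cb_j+Cb_1\le C\sqrt{b_j}.$$
Summing over $x$ and over an orthonormal basis of $Z_j^\perp$ gives $b_{j+1}\le C\sqrt{b_j}$. Since $G\subseteq E\setminus E_k$, inequality (18) now implies
$$\Big(\frac{\mathbb E_QN_{T\wedge\tau}}T\Big)^{2^k}\le Cb_k(T)^{2^k}\le Cb_1(T)^2.\tag{19}$$

Suppose that i) fails. Then for some $H$ and $T_0$, with probability $p>0$, we have $\tau=\infty$ and $N_T\ge f(T)$ for all $T\ge T_0$. Thus $\mathbb E_QN_{T\wedge\tau}\ge pf(T)$ for $T\ge T_0$. By (17) and (19), the series converges, which is a contradiction.

**Part ii).** Apply Lemma 3 with $m=k$. Put $\beta_n=(K/c_0)2^{-n}f(2^{n+2})$. By monotonicity of $f$, the hypothesis implies $\sum_n2^n\beta_n^{2^k}<\infty$. For $n\ge n_0$, define
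$$\zeta_n=\sum_{i=n_0}^n2^{-(n-i)/2}\big(2^i\beta_i^{2^k}+2^{-i}\big),\qquad\alpha_n=(2^{-n}\zeta_n)^{2^{-k}}\ge\beta_n.$$
Choose $n_0$ so large that $\sum_{n\ge n_0}\zeta_n\le\eta^2$. Set $\delta_j(t)=\alpha_n^{2^{k-j}}/K$ on $[2^n,2^{n+1})$, and zero before $2^{n_0}$. This is a $(K,\eta)$-schedule.

Since $\zeta_{n+1}\ge2^{-1/2}\zeta_n$, each $\delta_j$ is at least $2^{-3/4}$ times its value on the preceding block. Hence $T=2^{n+1}$ is regular for $n\ge n_0$, and $T\delta_1(T/2)\ge c2^{n/4}$. By Lemma 3 and the Borel–Cantelli lemma, almost surely on $\mathcal A$,
$$N_{2^{n+1}}\ge c_02^{n+1}\alpha_n/K\ge f(2^{n+2})$$
for all large $n$. Monotonicity gives $N_T\ge f(T)$ for all large $T$. ∎

### Proof of Theorem 6

By (1), the receiver abandons the source at the time $\tau$ of the preceding proof, for some $H>1$. The sender's payoff is
$$(1-e^{-r})\sum_Te^{-rT}\,\mathbb E_QN_{T\wedge\tau}.$$
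By (17) and (19), $\mathbb E_QN_{T\wedge\tau}\le CT^{1-2^{-k}}$. For $k=\infty$ this inequality is trivial. Summing gives the upper bound.

For the lower bound, apply Theorem 2 ii) or iii) with $\varepsilon<\min(H-1,1/2)$ and $T=\lceil1/r\rceil$. The receiver never abandons the source, and the payoff is at least $e^{-rT}\mathbb E_QN_T\ge cT^{1-2^{-k}}$ for small $r$. ∎

### Proof of Theorem 7

Put $n=T^{k/(k+1)}$. Divide the stream into at most $2n$ consecutive windows of length at most $w=\lceil T^{1/(k+1)}\rceil$. For a set $I$ of positions, let $\chi_I=\prod_{t\in I}(-1)^{Y_t}$. Let $\Psi$ be the sum of $\chi_I$ over all $k$-element sets $I$ contained in a window. Under $P$, it has mean zero and variance at most $2nw^k\le Cn^2$.

Under $Q$, condition on the insertion positions and the initial state. The labels are then uniform subject to parity constraints on disjoint blocks, which are ordered in time. Full blocks have size $k$ and product $1$. There may also be one shorter initial block. An unfinished final block imposes no constraint.

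The expectation of $\chi_I$ is zero unless $I$ is a union of blocks. Thus the conditional mean of $\Psi$ is the number of full blocks lying within a window. Each window boundary splits at most one block, so this mean is at least $N_T/k-2-2n$.

The terms given by full blocks are constant. Hence the conditional variance is at most the number of pairs $(I,I')$ of remaining sets whose symmetric difference is a union of blocks. Such a union has size at most $2k$, so it contains at most two blocks.

If $I$ and $I'$ lay in different windows, they would be two full blocks, because blocks are ordered in time. This case has been excluded. Within one window, suppose the symmetric difference consists of $i\in\{0,1,2\}$ blocks. Its size is even, and a union of two blocks has size at least $k+1\ge3$. So the size is at least $2i$, and $|I\cap I'|\le k-i$. There are at most $Cw^i\cdot w^{k-i}$ such pairs.

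The conditional variance is therefore at most $Cnw^k\le Cn^2$. Raise an alarm when $\Psi>C'n$, for a large constant $C'$. Chebyshev's inequality bounds both error probabilities by $\varepsilon$ once the constant in the theorem is large enough. ∎

## References

A. Anderson and L. Smith. Dynamic deception. *American Economic Review*, 103(7), 2013.

B. Bash, D. Goeckel and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications*, 31(9), 2013.

T. Filler, A. Ker and J. Fridrich. The square root law of steganographic capacity for Markov covers. *Proceedings of SPIE*, 7254, 2009.

M. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188, 1969.

A. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

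S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49, 1948.

A. Ker. A capacity result for batch steganography. *IEEE Signal Processing Letters*, 14(8), 2007.

A. Kyle. Continuous auctions and insider trading. *Econometrica*, 53(6), 1985.

D. Lentner and G. Kramer. Stealth communication with vanishing power over binary symmetric channels. arXiv:2005.06313, 2020.

X. Li and A. Whinston. A model of fake data in data-driven analysis. *Journal of Machine Learning Research*, 21, 2020.

R. Soltani, D. Goeckel, D. Towsley and A. Houmansadr. Fundamental limits of covert packet insertion. arXiv:1903.11640, 2019.

J. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4), 2000.

L. Wang, G. Wornell and L. Zheng. Fundamental limits of communication with low probability of detection. *IEEE Transactions on Information Theory*, 62(6), 2016.

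*A square-root law for covert control of Markov decision processes.* Preprint, arXiv:2612.48345.
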